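# NONPARAMETRIC IDENTIFICATION AND ESTIMATION OF SCALAR DIFFUSIONS UNDER BOUNDED UNOBSERVED FORCING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one trajectory can separate state dependence from unobserved structural change. The model is $dX_t=\mu(X_t)dt+\sigma(X_t)(g_tdt+dB_t)$. On a compact interval, $\mu$ is Lipschitz and $\sigma$ is positive and continuously differentiable. The forcing $g$ is bounded, and is exogenous or determined a fixed positive time in advance. It is otherwise arbitrary, and may contain any number of breaks, hidden regimes or delayed feedback.

We prove that $\mu$ is identified on the interval, up to a constant multiple of $\sigma$, outside an explicit exceptional family. After volatility is standardized, each exception pairs a drift $a+pe^{-cy}-qe^{cy}$ with a partner obtained from a finite eigenvalue problem. Every such pair is observationally equivalent under suitable forcing.

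Given bounds on the coefficients, the forcing and its lag, a minimum distance estimator based on discrete data is consistent for every drift other than these partners. Consistency requires recurrence, a vanishing sampling interval and a diverging span $T$. An associated confidence set is valid in finite samples. We obtain no rate of convergence, but show that no uniform rate can be faster than $1/\log T$.

KEYWORDS: Diffusion, Drift, Identification, Minimum distance, Recurrence, Regime switching, Structural change.

JEL CLASSIFICATION: C14, C22

## 1. INTRODUCTION

The drift of a diffusion describes how an economic variable responds to its own level. It is the object at stake when one asks whether an interest rate reverts to a mean, or whether the reversion is nonlinear. Such questions require long records, and over a long record the environment changes. Breaks can be mistaken for a unit root (Perron (1989)), and hidden regimes can produce the appearance of a nonlinear drift (Ang and Bekaert (2002)).

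Bandi and Phillips (2003) sought to estimate the drift under minimal assumptions. They showed that stationarity can be replaced by recurrence, by averaging the increments that follow repeated visits to a level. Later work supplied deterministic rates (Loukianova and Loukianov (2008)), bandwidth theory (Aït-Sahalia and Park (2016)) and multivariate extensions (Bandi and Moloche (2018)). All of it assumes that the same dynamics operate at every visit. If an unobserved force is present, a local average of increments includes the average of that force over the visits. This average varies with the level, because the force helped to bring the process there.

Existing treatments of time variation impose structure on it. It may be smooth, with a drift that is linear in the state (Fan, Jiang, Zhang and Zhou (2003), Koo and Linton (2012)). It may be periodic (Höpfner and Kutoyants (2010)), or a parametric Markov chain (Khasminskii and Kutoyants (2018)). The same confounding arises in the physical sciences. Dieball, Rydin Gorjão, Lehnertz and Witthaut (2026) study how correlated noise masks the drift of a stationary system, and Jiang, Andreou and Chen (2026) compare intrinsic bistability with bistable hidden forcing.

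The purpose of this paper is to determine what can be learned when the forcing is not modelled. We add to the driving noise a process $g$ that is only required to be bounded and not to react instantaneously. It need not be continuous, stationary or Markov, and it may break between every two observations. There is thus an unknown time effect at each instant, and only one trajectory.

The drift is nevertheless identified, apart from an unavoidable normalization and exceptions that we list completely (Theorems 1 and 2). The simplest recurrent exception is the pair

$$dY_t=(-r\sinh 2Y_t+g_t)\,dt+dB_t,\qquad dY_t=(-r\sinh 2Y_t+\tanh Y_t)\,dt+dB_t, \tag{1.1}$$

where $Y_0=0$ and $g$ is an independent stationary chain that switches between $\pm1$ at rate $r$. These two processes have exactly the same law. For $r<1/2$, the first has one well and two hidden regimes, while the second has two wells and no regimes.

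We then construct an estimator from discrete observations. For recurrent paths it is consistent at every drift except one member of each exceptional pair, uniformly over the forcing (Theorem 4). No relation between the span and the sampling interval is needed. To our knowledge, these are the first identification and consistency results for a nonparametric drift under forcing of this generality. They do for diffusions what Elbers and Ridder (1982) did for duration dependence and unobserved heterogeneity. The generality has a cost, since uniform rates are at best logarithmic (Theorem 5).

Section 2 describes the model, and Section 3 introduces the exceptional drifts. Section 4 defines the estimator, Section 5 gives the results and Section 6 concludes. Proofs are in Appendix A and notation is in Appendix B.

## 2. THE MODEL AND THE IDENTIFICATION PROBLEM

Let $B$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$. Let $X$ be a continuous adapted process, defined for all $t\ge0$, with

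$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,(g_t\,dt+dB_t). \tag{2.1}$$

We wish to learn $\theta=(\mu,\sigma)$ on a compact interval $I=[x_-,x_+]$. No conditions are placed on the coefficients outside $I$. Fix a nondegenerate compact interval $J\subset\operatorname{int}I$.

For $K\ge1$, let $\Theta$ be the set of pairs of $K$-Lipschitz functions on $I$ with $|\mu|\le K$ and $1/K\le\sigma\le K$. It is compact in the uniform norm.

**Assumption 1:** *The true pair $\theta_0=(\mu_0,\sigma_0)$ lies in $\Theta$, and $\sigma_0\in C^1(I)$.*

**Assumption 2:** *The process $g$ is progressively measurable and $|g|\le M$. For some $\ell>0$ and every $t\ge0$, the segment $(g_{t+s})_{0\le s\le\ell}\in L^2[0,\ell]$ is $\mathcal F_t$-measurable.*

Recurrence will enter only through the event

$$\mathcal R=\{X_t\in\operatorname{int}J\text{ for arbitrarily large }t\}.$$

**Remark 1:** Assumption 2 covers every bounded measurable function of time. It covers every bounded process independent of $B$, which may be included in $\mathcal F_0$, and every bounded rule that responds to $X$ with delay at least $\ell$. When $\sigma$ is constant, $g$ is a time-varying intercept. In general it acts like a market price of risk, as in the ambiguity sets of Chen and Epstein (2002).

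**Remark 2:** Some delay is necessary. Without it, the forcing $g_t=(\tilde\mu-\mu)(X_t)/\sigma(X_t)$ turns $\mu$ into any $\tilde\mu$ with $|\tilde\mu-\mu|\le M\sigma$. With or without delay, a constant can be moved between $g$ and $\mu/\sigma$. We therefore use the loss

$$L(\theta)=\|\sigma-\sigma_0\|_\infty+\inf_{a\in\mathbb R}\|\mu-\mu_0-a\sigma_0\|_\infty .$$

Our data will be the path segments of length $\ell$ that follow visits to $J$. Let $\mathcal G=\{g\in L^2[0,\ell]:|g|\le M\}$, which is compact and metrizable in the weak topology. Extend each $\theta\in\Theta$ continuously by constants outside $I$. Let $P_{\theta,x,g}$ be the law on $C[0,\ell]$ of the solution of (2.1) started at $x$ with deterministic forcing $g$.

**Definition 1: (Observational Equivalence)** *A structure is a pair $(\theta,Q)$, where $\theta\in\Theta$ and $Q$ is a probability measure on $J\times\mathcal G$. Its law is $P_{\theta,Q}=\int P_{\theta,x,g}\,Q(dx,dg)$. Two structures are equivalent if, for every $t\in[0,\ell]$, their laws up to time $t$ agree on the set of paths that remain in $\operatorname{int}I$ during $[0,t]$.*

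If $\sigma\in C^1(I)$, put $\Psi(x)=\int_{x_-}^xdz/\sigma(z)$. While $X$ is in $I$, the process $Y=\Psi(X)$ satisfies

$$dY_t=(b(Y_t)+g_t)\,dt+dB_t,\qquad b=(\mu/\sigma-\sigma'/2)\circ\Psi^{-1}. \tag{2.2}$$

We call $b$ the *standardized drift*.

## 3. PRELIMINARIES ON EXCEPTIONAL DRIFTS

**Definition 2: (Exceptional Pairs)** *Let $a\in\mathbb R$, $c>0$, $p,q\ge0$, and let $m\ge1$ be an integer. Put*

$$\beta(y)=a+pe^{-cy}-qe^{cy}.$$

*Suppose that $\varphi(y)=\sum_{j=0}^m\nu_je^{jcy}$ has strictly positive coefficients and that, for some real $\lambda$,*

$$\tfrac12\varphi''+\beta\varphi'+mcq\,e^{cy}\varphi=\lambda\varphi. \tag{3.1}$$

*Then $\beta$ and $\beta^*=\beta+\varphi'/\varphi$ form an exceptional pair. We say that $\theta$ is of the first kind if $b-\beta$ is constant on $\Psi(I)$ for some exceptional pair. It is of the second kind if $b-\beta^*$ is constant for some such pair.*

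Set $\nu_{-1}=\nu_{m+1}=0$. Comparing coefficients shows that (3.1) is the eigenvalue problem

$$(\tfrac12j^2c^2+ajc)\nu_j+pc(j+1)\nu_{j+1}+qc(m-j+1)\nu_{j-1}=\lambda\nu_j,\qquad 0\le j\le m. \tag{3.2}$$

The family of exceptional pairs is invariant under translations of $y$.

**Lemma 1:** *(i) If $p,q>0$, each choice of $(a,c,m)$ gives exactly one exceptional pair.*

*(ii) In every pair, $\beta^*-\beta$ is strictly increasing.*

*(iii) No $\theta$ is of both kinds. If $b$ is not real analytic, or is a nonconstant rational function, then $\theta$ is of neither kind.*

Thus the mean-reverting Vasicek and Cox–Ingersoll–Ross models are of neither kind. Brownian motion is of the first kind, with $p=q=0$, $m=1$ and $a=-c/2$.

We use two classical facts. The first is a case of Remmert's proper mapping theorem (see Chirka (1989)). The second follows from Hadamard's factorization theorem.

**Lemma 2:** *Let $\Gamma\subset\mathbb C^4$ be the set of common zeros of a family of entire functions. If the projection of $\Gamma$ on the first coordinate is proper, its image is either discrete or all of $\mathbb C$.*

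**Lemma 3:** *If two nonzero entire functions of exponential type have the same zeros and multiplicities, their ratio is $e^{a_0+a_1z}$ for some constants $a_0,a_1$.*

## 4. ECONOMETRIC ESTIMATION

We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, with $T=n\Delta$. Let $\tau_1$ be the first grid time at which $X\in J$. Let $\tau_{k+1}$ be the first such time not earlier than $\tau_k+\ell$. The number of complete windows is

$$N=\#\{k:\tau_k+\ell\le T\}.$$

It plays the part of the chronological local time in Bandi and Phillips (2003). The $k$th observed window is $X^{k,\Delta}_s=X_{\tau_k+\lfloor s/\Delta\rfloor\Delta}$, $0\le s\le\ell$.

For a path $x$, put $d_t(x)=1\wedge\inf_{s\le t}\operatorname{dist}(x_s,\mathbb R\setminus\operatorname{int}I)$. Let $f_1,f_2,\dots$ enumerate the functionals

$$f(x)=\frac{d_t(x)\cos\left(a_0+\sum_{i=1}^ra_ix_{s_i}\right)}{1+\sum_{i=1}^r|a_i|},\qquad 0\le s_1,\dots,s_r\le t\le\ell, \tag{4.1}$$

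with $r\ge1$ and rational $t,s_i,a_i$. Each is bounded by one and is 1-Lipschitz in the uniform norm. Define

$$\widehat F=\Big(\frac1N\sum_{k=1}^Nf_j(X^{k,\Delta})\Big)_{j\ge1},\qquad F(\theta,Q)=\Big(\int f_j\,dP_{\theta,Q}\Big)_{j\ge1},\qquad\|v\|^2=\sum_j2^{-j}v_j^2.$$

Let $\omega_\Delta(x)=\sup_{|s-s'|\le\Delta}|x_s-x_{s'}|$, and let $\eta(\Delta)$ be the supremum of $\int\omega_\Delta\,dP_{\theta,x,g}$ over $\Theta\times J\times\mathcal G$. The coefficients are bounded, so $\eta(\Delta)\to0$ as $\Delta\to0$ by Kolmogorov's criterion.

For $\alpha\in(0,1)$, our confidence set is

$$\mathcal C=\Big\{\theta\in\Theta:\ \min_Q\|\widehat F-F(\theta,Q)\|\le(7/\alpha)^{1/2}N^{-1/4}+\eta(\Delta)\Big\}, \tag{4.2}$$

with $\mathcal C=\Theta$ if $N=0$. The estimator $\widehat\theta$ is any minimizer over $\mathcal C$ of

$$V(\theta)=\frac{\mu(x_+)}{\sigma(x_+)}-\frac{\mu(x_-)}{\sigma(x_-)}.$$

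If $\mathcal C$ is empty, $\widehat\theta$ is an arbitrary element of $\Theta$. Lemma 4 in Appendix A shows that the minima exist. Probabilities are outer probabilities where necessary.

This is a minimum distance method in the sense of Wolfowitz (1957). It keeps the whole segment that follows a visit, and asks whether some distribution of forcing paths can explain the segments. Among the drifts that pass, it selects the most mean reverting.

## 5. MAIN RESULTS

### 5.1. *Identification*

**Theorem 1: (Classification of Equivalent Drifts)** *Let $(\theta_1,Q_1)$ and $(\theta_2,Q_2)$ be equivalent structures, and let one of $\sigma_1,\sigma_2$ be in $C^1(I)$. Then $\sigma_1=\sigma_2=\sigma$, and exactly one of the following holds.*

*(i) $\mu_2-\mu_1$ is a constant multiple of $\sigma$.*

*(ii) After relabelling if necessary, $b_1-\beta$ and $b_2-\beta^*$ are constant for some exceptional pair.*

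*In case (ii), conditionally on almost any starting point, the forcing of the second structure is a nonrandom constant. The forcing of the first takes its values in a translate of $\{0,c,\dots,mc\}$.*

**Theorem 2: (Every Exceptional Pair Occurs)** *Fix an exceptional pair and $y_0\in\mathbb R$. Let $g/c$ be the birth and death chain on $\{0,\dots,m\}$, independent of $B$, with initial law $\nu_je^{jcy_0}/\varphi(y_0)$ and with upward and downward rates*

$$r_j^+=pc(j+1)\nu_{j+1}/\nu_j,\qquad r_j^-=qc(m-j+1)\nu_{j-1}/\nu_j.$$

*Then the solutions of $dY=(\beta(Y)+g)dt+dB$ and $dY=\beta^*(Y)dt+dB$, both started at $y_0$, have the same law on $C[0,\infty)$. If $p,q>0$, this is the law of a positive recurrent diffusion.*

Example (1.1) is the case $m=1$, $c=2$, $a=-1$, $p=q=r/2$, with the constant $a$ moved into the forcing.

**Remark 3: (The Source of Identification)** Consider a path that moves quickly to a level $y$, stays there briefly, and then moves quickly to $z$. The likelihood of such paths involves Laplace transforms of the forcing, which are entire functions. Equivalence makes $b_2-b_1$ the logarithmic derivative of a ratio of two such transforms. If this difference is not constant, it has a complex pole. The main step of the proof shows that a pole is impossible when both forcings are random. The remaining case can be solved explicitly.

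### 5.2. *Estimation from a Single Trajectory*

**Theorem 3: (Finite Sample Coverage)** *Under Assumptions 1 and 2, $P(\theta_0\in\mathcal C)\ge1-\alpha$ for every $n$ and $\Delta$.*

**Theorem 4: (Consistency)** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

*(i) Suppose $\theta_0$ is not of the second kind. There are $N_0$ and $\Delta_0>0$, depending only on $\varepsilon$, $\theta_0$ and $(I,J,K,M,\ell,\alpha)$, such that for all $n$ and all $\Delta\le\Delta_0$,*

$$P\big(N\ge N_0,\ L(\widehat\theta)\ge\varepsilon\big)\le\varepsilon.$$

*Moreover, $P(\mathcal R\cap\{L(\widehat\theta)\ge\varepsilon\})\to0$ as $T\to\infty$ and $\Delta\to0$.*

*(ii) If $\theta_0$ is of neither kind, both statements hold with $\sup_{\theta\in\mathcal C}L(\theta)$ in place of $L(\widehat\theta)$.*

**Remark 4:** Some exclusion in (i) is unavoidable. Take $p,q>0$ in Theorem 2. The law with drift $\beta^*$ is a mixture of laws with drift $\beta$ and deterministic forcing, almost all of which are recurrent. An estimator that is consistent under each of them also converges to $\beta$, up to a constant, under the mixture.

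The bounds $K,M,\ell$ need not be known. Let $\mathcal C^{(j)}$ be the set (4.2) computed with $K=M=j$ and $\ell=1/j$. Let $\widetilde\theta$ be any element of the first nonempty $\mathcal C^{(j)}$, chosen arbitrarily if there is none.

**Corollary 1: (Unknown Bounds)** *Suppose Assumptions 1 and 2 hold for some $K,M,\ell$, and $\theta_0$ is of neither kind. Then $L(\widetilde\theta)\to0$ in probability on $\mathcal R$ as $T\to\infty$ and $\Delta\to0$.*

The confidence set also tests whether $X$ would be a local martingale on $I$ but for the forcing.

**Corollary 2: (A Martingale Test Robust to Breaks)** *Let Assumptions 1 and 2 hold. Let $H_0$ be the set of $\theta\in\Theta$ for which $\mu/\sigma$ is constant. The test that rejects when $\mathcal C\cap H_0=\emptyset$ has level $\alpha$ in every sample. If $\theta_0\notin H_0$ is of neither kind and $P(\mathcal R)=1$, its power tends to one as $T\to\infty$ and $\Delta\to0$.*

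### 5.3. *The Cost of Unrestricted Forcing*

**Theorem 5: (A Logarithmic Lower Bound)** *Let $dX_t=(-\rho X_t+g_t)dt+dB_t$ and $X_0=0$, where $\rho\in[1/2,1]$ and $g$ is deterministic with $|g|\le M$, $M>0$. For any estimators $\widehat\rho_T$ based on a continuous record on $[0,T]$,*

$$\liminf_{T\to\infty}\ \sup_{\rho,g}\ P\Big(|\widehat\rho_T-\rho|\ge\frac{M^2}{80\log T}\Big)\ge\frac12 .$$

**Remark 5:** The proof also shows that boundedness cannot simply be dropped from Theorem 1. With Gaussian forcing, two different linear drifts can be exactly equivalent. Matias (2002) studies a similar logarithmic obstacle in deconvolution with unknown noise variance.

### 5.4. *Relation to Earlier Work*

When $g=0$, (2.1) is the model of Bandi and Phillips (2003), and their rates and limit distributions say more than Theorem 4. We borrow their use of return times and of joint infill and long span asymptotics. The new point is that repeated visits remain informative when the forcing differs from one visit to the next.

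For $p=q=0$, Theorem 2 is the known fact that Brownian motion with a drift of random sign is a diffusion with hyperbolic tangent drift. The general case is an intertwining in the sense of Rogers and Pitman (1981). We verify it with the pathwise form, due to Clark (1978), of the filter of Wonham (1965). Equation (3.1) belongs to the quasi-exactly solvable problems of Razavy (1980) and Turbiner (1988).

In the proof of Theorem 1, Step 2 is a limit of Onsager–Machlup type. The lattice argument in Step 5 is akin to the classification of affine processes on compact sets by Krühner and Larsson (2018). Here the forcing is not assumed to be Markov, and the affine structure is derived.

## 6. CONCLUSION

A single recurrent trajectory separates the drift of a scalar diffusion, up to a multiple of the volatility, from any bounded and predetermined forcing of its noise. The only exceptions are the pairs of Definition 2. Time homogeneity is therefore not needed for consistency, although giving it up rules out polynomial uniform rates.

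We have no upper bound on the rate, and we have not studied the computation of (4.2). The classification is also specific to one dimension and to forcing that enters through $\sigma$. Other loadings and multivariate systems remain open.

## APPENDIX A: PROOFS

**Proof of Lemma 1:** If $p,q>0$, the matrix in (3.2) is irreducible with nonnegative off-diagonal entries, so (i) is the Perron–Frobenius theorem. The derivative of $\varphi'/\varphi$ is the variance of a nondegenerate law, which gives (ii).

For (iii), $\beta$ is entire. The function $\varphi$ is a nonconstant polynomial in $e^{cy}$ with nonzero constant term. It has a complex zero, so $\beta^*$ has a pole. Both $\beta$ and $\beta^*$ are real analytic and have period $2\pi i/c$, whereas a nonconstant rational function has no period. ∎

**Lemma 4:** *The map $F$ is continuous on the compact space of structures, with the weak topology on $Q$. Two structures have the same value of $F$ if and only if they are equivalent.*

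**Proof:** Let $(\theta_k,x_k,g_k)\to(\theta,x,g)$, and solve the equations with the same $B$. Then

$$X^k_t-X_t=x_k-x+\int_0^t[\mu_k(X^k)-\mu(X)]ds+\int_0^t[\sigma_k(X^k)-\sigma(X)](g_kds+dB)+\int_0^t\sigma(X)(g_k-g)ds.$$

The last term is bounded. It tends to zero uniformly in $t$, path by path, by weak convergence and equicontinuity. The inequalities of Doob and Gronwall give $E\sup_t|X_t^k-X_t|^2\to0$. Thus $\int f_j\,dP_{\theta,x,g}$ is continuous on the compact set $\Theta\times J\times\mathcal G$, and $F$ is continuous.

Equality of $F$ extends by dominated convergence to all real parameters in (4.1). It then says that, for each $t$, the two laws weighted by $d_t$ have the same finite-dimensional characteristic functions on $[0,t]$. Since $d_t>0$ exactly on the continuous paths that remain in $\operatorname{int}I$, this is equivalence. ∎

The core of Theorem 1 is the next result. Let $U$ be a bounded open interval containing $0$, and let $U_t$ be the set of paths that remain in $U$ during $[0,t]$.

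**Proposition 1:** *For $i=1,2$, let $b_i$ be bounded and continuous on $\mathbb R$, and let $Q_i$ be a probability measure on $\mathcal G$. Let $P_i$ be the law of the solution of $dY=(b_i(Y)+g)dt+dB$, $Y_0=0$, where $g\sim Q_i$ is independent of $B$. Suppose that for each $t\le\ell$ the laws up to time $t$ agree on $U_t$, and that $\delta=b_2-b_1$ is not constant on $U$.*

*Then, after relabelling if necessary, there are an exceptional pair and constants $a_1,a_2$ such that $b_1+a_1=\beta$ and $b_2+a_2=\beta^*$ on $U$. For almost every $s$, we have $g_s=a_2$ $Q_2$-a.s. and $g_s-a_1\in\{0,c,\dots,mc\}$ $Q_1$-a.s.*

**Proof:** Write $E_i$ for integration over $g$ under $Q_i$, and put $D(y)=\int_0^y\delta$.

*Step 0: Good times.* Use the jointly measurable version $g_s=\limsup_kk\int_{s-1/k}^sg$. Let $\mathcal T$ be the set of $s\in(0,\ell)$ such that

$$\frac1\varepsilon\int_{s-\varepsilon}^{s+\varepsilon}e_s(r)\,dr\to0\quad\text{as }\varepsilon\to0,\qquad e_s(r)=\sum_{i=1}^2E_i|g_r-g_s|.$$

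By Lebesgue's differentiation theorem for $L^1(Q_i)$-valued functions, $\mathcal T$ has full measure. We need the following property.

> (G) If $s\in\mathcal T$ and $0<\tau_n^0\to0$, there are $\tau_n$, for large $n$, such that $\tau_n/\tau_n^0\to1$, $s+\tau_n\in\mathcal T$ and $e_s(s+\tau_n)\to0$.

To prove it, put $\epsilon_n=(\tau_n^0)^{-1}\int_s^{s+2\tau_n^0}e_s$, which tends to zero. For large $n$, the average of $e_s$ over $s+\tau_n^0[1,1+\sqrt{\epsilon_n}+1/n]$ is at most $\sqrt{\epsilon_n}$. Choose a point of $\mathcal T$ in that interval at which $e_s$ does not exceed its average.

By Girsanov's theorem, the hypothesis says that, Wiener-almost surely on $U_t$,

$$E_1\exp\Big\{\int_0^tg\,dY-\tfrac12\int_0^t(b_1(Y)+g)^2\Big\}=e^{\int_0^t\delta(Y)dY}\,E_2\exp\Big\{\int_0^tg\,dY-\tfrac12\int_0^t(b_2(Y)+g)^2\Big\}. \tag{A.1}$$

Here $\int g\,dY$ is taken jointly measurable in $(g,Y)$, and integrals without a differential are with respect to time. The identity also holds under any law equivalent to Wiener measure.

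*Step 1: $\delta$ is real analytic on $U$.* Fix $t\in\mathcal T$ and $a\in\mathbb R$. Apply (A.1) to $Y_r=B_r+a(r-t+\varepsilon)^+/\varepsilon$, $r\le t$. If $B\in U_t$ and $B_t+a\in U$, then $Y\in U_t$ for small $\varepsilon$. As $\varepsilon\to0$,

$$\int_0^t\delta(Y)dY\to\int_0^t\delta(B)dB+D(B_t+a)-D(B_t)$$

in probability. Also, $\varepsilon^{-1}\int_{t-\varepsilon}^tg\to g_t$ boundedly in $Q_i$-probability. So the two expectations in (A.1) converge in mean to

$$\Phi_i(a)=E_i\exp\Big\{ag_t+\int_0^tg\,dB-\tfrac12\int_0^t(b_i(B)+g)^2\Big\}.$$

Almost surely, these functions are entire in $a$ and positive for real $a$. Fix one path $B\in U_t$ for which the limiting identity holds for all rational $a$ with $B_t+a\in U$. By continuity, $D(B_t+a)-\log(\Phi_1(a)/\Phi_2(a))$ is constant on $U-B_t$. Hence $D$ is real analytic on $U$.

*Step 2: An identity for step paths.* On $U_t$, Itô's formula now gives $\int_0^t\delta(Y)dY=D(Y_t)-\frac12\int_0^t\delta'(Y)$. Let $h:[0,t]\to U$ be Lipschitz with $h_0=0$. Apply (A.1) to $Y=h+\xi$, where $\xi_r=\int_0^re^{-\kappa(r-r')}dB_{r'}$. The law of $Y$ is equivalent to Wiener measure.

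As $\kappa\to\infty$, integration by parts shows that $\xi\to0$ uniformly, almost surely. Moreover,

$$\int_0^tg\,d\xi=\int_0^t(g-g^\kappa)\,dB,\qquad g_r^\kappa=\kappa\int_r^te^{-\kappa(r'-r)}g_{r'}\,dr'.$$

Since $|g^\kappa|\le M$ and $g^\kappa\to g$ in $L^2[0,t]$, we have $\exp\int g\,d\xi\to1$ in mean, jointly over $g$ and $B$. Therefore

$$E_1\exp\int_0^t\big[gh'-\tfrac12(b_1(h)+g)^2\big]=e^{D(h_t)-\frac12\int_0^t\delta'(h)}\,E_2\exp\int_0^t\big[gh'-\tfrac12(b_2(h)+g)^2\big]. \tag{A.2}$$

Fix $s\in\mathcal T$. Let $\widetilde E_i$ denote expectation under the probability whose density with respect to $Q_i$ is proportional to $\exp\{-\frac12\int_0^s(b_i(0)+g)^2\}$. Put $\phi_i(z)=\widetilde E_ie^{zg_s}$. This is an entire function of exponential type.

In (A.2), with horizon $s$, let $h$ stay at $0$ and then move linearly to $z$ during $[s-\varepsilon,s]$. Let $\varepsilon\to0$ and divide by the identity for $z=0$. This gives

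$$\phi_1(z)=e^{D(z)}\phi_2(z),\qquad z\in U. \tag{A.3}$$

Next let $t=s+\tau\in\mathcal T$ with $\tau>0$, and define the entire functions

$$H_i(\tau;y,z,u)=\widetilde E_i\exp\Big\{yg_s+(z-y)g_t-\int_s^t(ug+\tfrac12g^2)\Big\}.$$

Let $h$ move linearly from $0$ to $y$ during $[s-\varepsilon,s]$ and from $y$ to $z$ during $[t-\varepsilon,t]$, and be constant otherwise. The same limit and division give

$$H_1(\tau;y,z,u)\,\phi_2(z)=e^{-\tau w}H_2(\tau;y,z,v)\,\phi_1(z) \tag{A.4}$$

for $y,z\in U$, where

$$u=b_1(y),\qquad v=b_2(y),\qquad w=\tfrac12(\delta'(y)+v^2-u^2). \tag{A.5}$$

By analyticity, (A.4) holds for all $z\in\mathbb C$.

*Step 3: $g_s$ is almost surely constant under $Q_1$ or under $Q_2$.* Suppose not. Then $\Lambda_i=\log\phi_i$ satisfies $\Lambda_i''>0$ on $\mathbb R$ for both $i$.

We now treat $u,v,w$ as free variables. Let $\Gamma$ be the set of $(y,u,v,w)\in\mathbb C^4$ that satisfy (A.4) for all $z\in\mathbb C$ and all $\tau>0$ with $s+\tau\in\mathcal T$, and that also satisfy

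$$(v-u)\,\phi_1(y)\phi_2(y)=\phi_1'(y)\phi_2(y)-\phi_1(y)\phi_2'(y). \tag{A.6}$$

This is the set of common zeros of a family of entire functions. By (A.3)–(A.5), its projection on the $y$-coordinate contains $U$.

We claim that the projection is proper. If it is not, there are points $(y_n,u_n,v_n,w_n)\in\Gamma$ with $y_n$ bounded and $R_n=|(u_n,v_n,w_n)|\to\infty$. Along a subsequence, $(u_n,v_n,w_n)/R_n$ converges to a unit vector $(\bar u,\bar v,\bar w)$.

Given $r>0$, apply (G) with $\tau_n^0=r/R_n$. The exponents in $H_1$ and $H_2$ are bounded. They converge in probability to $(z-r\bar u)g_s$ and $(z-r\bar v)g_s$. So (A.4) becomes

$$\phi_1(z-r\bar u)\,\phi_2(z)=e^{-r\bar w}\,\phi_2(z-r\bar v)\,\phi_1(z),\qquad r>0.$$

For real $z$, take logarithms and expand to second order at $r=0$:

$$\bar u\Lambda_1'=\bar w+\bar v\Lambda_2',\qquad \bar u^2\Lambda_1''=\bar v^2\Lambda_2''.$$

Differentiating the first equation gives $\bar u\Lambda_1''=\bar v\Lambda_2''$. Together with the second, this gives $\bar u(\bar u-\bar v)=0$. If $\bar u=\bar v\ne0$, then $\Lambda_1''=\Lambda_2''$, and $\delta$ is constant by (A.3), contrary to hypothesis. So $\bar u=0$. Then $\bar v=0$ and $\bar w=0$, which is impossible for a unit vector. The claim follows.

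By Lemma 2, every $y\in\mathbb C$ lies below a point of $\Gamma$. By properness, $v-u$ is bounded when $y$ is bounded. So (A.6) shows that $\phi_1'/\phi_1-\phi_2'/\phi_2$ has no poles. Thus $\phi_1$ and $\phi_2$ have the same zeros and multiplicities. By Lemma 3 and (A.3), $\delta$ is constant, a contradiction.

*Step 4: A representation in the remaining case.* By (A.3), $\delta'=\Lambda_1''-\Lambda_2''$ on $U$. Since $\delta$ is not constant, Step 3 shows that $g_s$ is constant under exactly one $Q_i$. The sign of $\delta'$ determines which, so the index is the same for every $s\in\mathcal T$.

Relabel so that $g_s=\gamma_s$ $Q_2$-a.s. for $s\in\mathcal T$, with $\gamma$ deterministic. Under $Q_1$, put $Z=g-\gamma$. By (A.3), the law $\nu$ of $Z_s$ under $\widetilde E_1$ satisfies

$$\phi(z):=\int e^{zk}\nu(dk)=e^{D(z)},\qquad z\in U.$$

Hence $\nu$ does not depend on $s$. Its support $S$ is compact, with endpoints $k_-<k_+$. Each tilted measure is equivalent to $Q_1$, so $Z_t\in S$ almost surely for every $t\in\mathcal T$.

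Fix $s\in\mathcal T$. On $U$, define

$$A=b_1+\gamma_s,\qquad\chi=\tfrac12\delta'+\tfrac12\delta^2+A\delta=(\tfrac12\phi''+A\phi')/\phi. \tag{A.7}$$

Cancelling the deterministic factors in (A.4) gives

$$\widetilde E_1\exp\Big\{zZ_t+y(Z_s-Z_t)-\int_s^t\big[(b_1(y)+\gamma)Z+\tfrac12Z^2\big]\Big\}=\phi(z)\exp\Big\{-\tau\chi(y)-\delta(y)\int_s^t(\gamma-\gamma_s)\Big\}.$$

Take $t_n=s+\tau_n$ as in (G), and expand both sides to first order in $\tau_n$. For $y\in U$ and real $z$,

$$G_n(y,z):=\frac{\widetilde E_1e^{zZ_{t_n}+y(Z_s-Z_{t_n})}-\phi(z)}{\tau_n}\to A(y)\phi'(z)+\tfrac12\phi''(z)-\chi(y)\phi(z). \tag{A.8}$$

For small $y>0$,

$$G_n(y,0)+G_n(-y,0)-2G_n(0,0)\ge y^2\tau_n^{-1}\widetilde E_1(Z_s-Z_{t_n})^2.$$

The left side converges. Hence the measures

$$\Pi^{(n)}(dk,d\zeta)=\tau_n^{-1}\zeta^2\,\widetilde P_1(Z_{t_n}\in dk,\ Z_s-Z_{t_n}\in d\zeta)$$

have bounded mass, where $\widetilde P_1$ is the probability underlying $\widetilde E_1$. They are carried by the compact set $\{(k,\zeta):k\in S,\ k+\zeta\in S\}$. Pass to a subsequence with weak limit $\Pi$.

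Then $\partial_y^2G_n(y,z)\to\int e^{zk+y\zeta}d\Pi$, locally uniformly in $y\in\mathbb C$. With (A.8), this shows that the limit in (A.8) extends to an entire function of $y$ with that second derivative. Since $\phi'/\phi$ is strictly increasing, two values of $z$ suffice to solve for $A$ and $\chi$. So both extend to entire functions, and $\chi\phi=\frac12\phi''+A\phi'$ on $\mathbb R$.

Put $\psi_k=kA-\chi$. For all real $y$ and $z$,

$$\int e^{zk}\psi_k''(y)\,\nu(dk)=\int e^{zk+y\zeta}\,\Pi(dk,d\zeta).$$

Taking $y=0$ shows that the first marginal of $\Pi$ is $\psi_k''(0)\nu(dk)$. Write $\Pi=\nu(dk)\Pi_k(d\zeta)$. Apply uniqueness of Laplace transforms for rational $y$, and then use continuity. For $\nu$-almost every $k$,

$$\psi_k''(y)=\int e^{y\zeta}\,\Pi_k(d\zeta)\ \text{ for all }y\in\mathbb R,\qquad\Pi_k\ge0,\qquad\operatorname{supp}\Pi_k\subset S-k. \tag{A.9}$$

Such $k$ are dense in $S$, and the masses $\psi_k''(0)$ are bounded. Taking weak limits extends (A.9) to every $k\in S$.

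Write $\psi_\pm,\Pi_\pm$ for $k=k_\pm$, and put $\pi(k)=(k-k_-)/(k_+-k_-)$. Since $\psi_k$ is affine in $k$,

$$\Pi_k=(1-\pi(k))\,\Pi_-+\pi(k)\,\Pi_+,\qquad k\in S. \tag{A.10}$$

*Step 5: $S$ is an arithmetic progression.* Put $\pi_y=\pi(\phi'(y)/\phi(y))\in(0,1)$. It tends to $0$ as $y\to-\infty$ and to $1$ as $y\to\infty$. By (A.7),

$$(1-\pi_y)\psi_-(y)+\pi_y\psi_+(y)=-\frac{\phi''(y)}{2\phi(y)}, \tag{A.11}$$

which is bounded on $\mathbb R$.

The functions $\psi_\pm$ are convex, and so are bounded below by $-C(1+|y|)$. If $\Pi_-$ had an atom at $0$, then $\psi_-$ would grow at least quadratically. This would contradict (A.11) as $y\to-\infty$. So $\Pi_-$ is carried by $(0,\infty)$. Likewise, $\Pi_+$ is carried by $(-\infty,0)$.

Suppose $\Pi_-\neq0$, and take $c>0$ in its support. By (A.9) and (A.10), $k+c\in S$ whenever $k\in S$ and $k<k_+$. Iteration from any point of $S$ must therefore land exactly on $k_+$. It follows that

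$$S=\{k_-,k_-+c,\dots,k_-+mc\}$$

for some $m\ge1$. Thus $c$ is the spacing of $S$, and $\Pi_-$ is concentrated at $c$. By symmetry, if $\Pi_+\ne0$, then $S$ is such a progression and $\Pi_+$ is concentrated at $-c$.

If at least one of $\Pi_\pm$ is nonzero, there are therefore $p,q\ge0$ such that $\psi_--mcq\,e^{cy}$ and $\psi_+-mcp\,e^{-cy}$ are affine. As $y\to-\infty$ we have $\pi_y=O(e^{cy})$, so $\pi_y\psi_+(y)$ is bounded. By (A.11), the affine part of $\psi_-$ has slope zero. The same argument at $+\infty$ applies to $\psi_+$. Hence

$$\psi_-=C_-+mcq\,e^{cy},\qquad\psi_+=C_++mcp\,e^{-cy}. \tag{A.12}$$

If $\Pi_-=\Pi_+=0$, both $\psi_\pm$ are affine. Divide (A.11) by $y$ and let $y\to\mp\infty$. Both slopes vanish, so $A$ and $\chi$ are constant. By (A.7), $\nu$ is carried by the roots of $\frac12k^2+Ak=\chi$. So $S$ has two points, and (A.12) holds with $m=1$, $c=k_+-k_-$ and $p=q=0$.

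*Step 6: Conclusion.* Put $\varphi(y)=e^{-k_-y}\phi(y)=\sum_{j=0}^m\nu_je^{jcy}$, where each $\nu_j=\nu(\{k_-+jc\})$ is positive. Put $\beta=A+k_-$. Since $A=(\psi_+-\psi_-)/(mc)$, (A.12) shows that $\beta$ has the form in Definition 2.

Substituting $\chi=k_-A-\psi_-$ in (A.7) gives (3.1), with $\lambda=-C_--k_-^2/2$. On $U$,

$$b_1+\gamma_s+k_-=\beta,\qquad b_2+\gamma_s=\beta+\varphi'/\varphi.$$

It remains to show that $\gamma$ is constant on $\mathcal T$. The objects $m,c,\varphi$ are determined by $\nu$, and $p,q$ are then determined by $b_1$. None of them depends on $s$. Subtracting the equations (3.1) for two times $s,s'$ gives $(\gamma_s-\gamma_{s'})\varphi'=(\lambda-\lambda')\varphi$. Since $\varphi'/\varphi$ is not constant, $\gamma_s=\gamma_{s'}$. Take $a_2=\gamma_s$ and $a_1=\gamma_s+k_-$. ∎

**Proof of Theorem 1:** The two structures have the same initial law. For almost every starting point $x$, the conditional expectations of all the $f_j$ agree. By Lemma 4, the structures conditioned on $x$ are equivalent. Fix such an $x$.

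Suppose that $\sigma_1\in C^1(I)$. By (2.2) and Girsanov's theorem, the path has positive probability of covering any given compact subinterval of $\operatorname{int}I$ without leaving $\operatorname{int}I$ by time $\ell$. Almost surely on that event, its quadratic variation equals both $\int_0^t\sigma_1^2(X)$ and $\int_0^t\sigma_2^2(X)$ for all $t$. Hence $\sigma_1=\sigma_2$ on $I$.

Apply Proposition 1 to $\Psi(X)-\Psi(x)$, with $U=\Psi(\operatorname{int}I)-\Psi(x)$ and bounded continuous extensions of the translated drifts. If $b_2-b_1$ is constant, we obtain (i). Otherwise we obtain (ii), since exceptional pairs are invariant under translation. The labelling, $m$ and $c$ are determined by $b_2-b_1$, so they do not depend on $x$. The two cases are exclusive by Lemma 1(ii). ∎

**Proof of Theorem 2:** Neither equation explodes, since $y\beta(y)\le C(1+y^2)$ and both $g$ and $\varphi'/\varphi$ are bounded. Each law therefore has its Girsanov density with respect to Wiener measure on $[0,t]$.

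Fix a continuous path $Y$ from $y_0$. The forcing is a step function, so

$$\int_0^tg\,dY=g_tY_t-g_0y_0-\sum_{s\le t}Y_s(g_s-g_{s-}).$$

The density of the forced law is thus $\exp\{\int\beta(Y)dY-\frac12\int\beta(Y)^2\}\sum_je^{jcY_t}R_j(t)$, where

$$R_j(t)=E\Big[\mathbf 1_{\{g_t=jc\}}\exp\Big\{-g_0y_0-\sum_{s\le t}Y_s(g_s-g_{s-})-\int_0^t(g\beta(Y)+\tfrac12g^2)\Big\}\Big]$$

and the expectation is over the chain. We have $R_j(0)=\nu_j/\varphi(y_0)$. The forward equations are

$$R_j'=r_{j-1}^+e^{-cY_t}R_{j-1}+r_{j+1}^-e^{cY_t}R_{j+1}-\big(r_j^++r_j^-+jc\beta(Y_t)+\tfrac12j^2c^2\big)R_j,$$

with terms outside $\{0,\dots,m\}$ omitted. By the definition of the rates and (3.2),

$$r_{j-1}^+\nu_{j-1}=pcj\,\nu_j,\qquad r_{j+1}^-\nu_{j+1}=qc(m-j)\nu_j,\qquad r_j^++r_j^-=\lambda-\tfrac12j^2c^2-ajc.$$

Substitution shows that the unique solution is

$$R_j(t)=\frac{\nu_j}{\varphi(y_0)}\exp\Big\{-\int_0^t\chi(Y)\Big\},\qquad\chi(y)=\lambda-mcq\,e^{cy}.$$

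With $\delta=\varphi'/\varphi$, equation (3.1) says that $\chi=\frac12\delta'+\frac12\delta^2+\beta\delta$. By Itô's formula,

$$\sum_je^{jcY_t}R_j(t)=\frac{\varphi(Y_t)}{\varphi(y_0)}e^{-\int_0^t\chi(Y)}=\exp\Big\{\int_0^t\delta(Y)dY-\int_0^t(\beta\delta+\tfrac12\delta^2)(Y)\Big\}.$$

So the density is that of the diffusion with drift $\beta+\delta=\beta^*$. If $p,q>0$, then $\beta^*(y)\to\mp\infty$ as $y\to\pm\infty$, which gives positive recurrence. ∎

**Proof of Theorem 3:** Define the $\tau_k$ on the whole infinite grid. On $\{\tau_k<\infty\}$, the pair $(X_{\tau_k},g^k)$, with $g^k=g_{\tau_k+\cdot}$, is $\mathcal F_{\tau_k}$-measurable. This follows from Assumption 2, because $\tau_k$ takes countably many values.

Let $\bar X^k$ solve (2.1) on $[0,\ell]$ with the extended coefficients $\theta_0$, starting point $X_{\tau_k}$, forcing $g^k$ and noise $B_{\tau_k+\cdot}-B_{\tau_k}$. Its conditional law is $P_{\theta_0,X_{\tau_k},g^k}$. By pathwise uniqueness, it agrees with $X_{\tau_k+\cdot}$ until it leaves $\operatorname{int}I$. We claim that

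$$|f_j(X^{k,\Delta})-f_j(\bar X^k)|\le\omega_\Delta(\bar X^k).$$

If there is no exit by the horizon $t$ of $f_j$, this is the Lipschitz property. Otherwise $f_j(\bar X^k)=0$. The last observation at or before the exit is then within $\omega_\Delta(\bar X^k)$ of the boundary, which bounds $d_t(X^{k,\Delta})$.

Let $\xi_k$ be the sequence $(f_j(X^{k,\Delta}))_j$ minus its conditional mean given $\mathcal F_{\tau_k}$, with $\xi_k=0$ if $\tau_k=\infty$. Since $\tau_{k+1}\ge\tau_k+\ell$, the sums $W_k=\xi_1+\dots+\xi_k$ form a Hilbert space martingale with $E\|W_k\|^2\le k$. Let $Q_N$ be the empirical law of $(X_{\tau_k},g^k)$, $k\le N$. For $N\ge1$,

$$\|\widehat F-F(\theta_0,Q_N)\|\le\|W_N\|/N+\eta(\Delta). \tag{A.13}$$

For each integer $r\ge0$, Doob's inequality on dyadic blocks gives

$$P\big(\|W_k\|>(7/\alpha)^{1/2}k^{3/4}\text{ for some }k\ge2^r\big)\le\frac\alpha7\sum_{i\ge r}\frac{2^{i+1}}{2^{3i/2}}\le\alpha2^{-r/2}. \tag{A.14}$$

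Take $r=0$ and use (A.13). ∎

**Proof of Theorem 4:** For (i), consider the compact set

$$\Theta_\varepsilon=\{\theta\in\Theta:L(\theta)\ge\varepsilon,\ V(\theta)\le V(\theta_0)\}.$$

Suppose that $F(\theta,Q)=F(\theta_0,Q')$ for some $\theta\in\Theta_\varepsilon$. By Lemma 4 and Theorem 1, the two standardized drifts form an exceptional pair up to constants. Since $\theta_0$ is not of the second kind, $\theta$ is. Lemma 1(ii) then gives $V(\theta)>V(\theta_0)$, a contradiction. By compactness, there is $d>0$ such that

$$\|F(\theta,Q)-F(\theta_0,Q')\|>2d\qquad\text{for all }\theta\in\Theta_\varepsilon\text{ and all }Q,Q'.$$

Choose $N_0=2^r$ and $\Delta_0$ so that $\alpha2^{-r/2}\le\varepsilon$, and so that the radius in (4.2) is at most $d$ whenever $N\ge N_0$ and $\Delta\le\Delta_0$. Suppose $N\ge N_0$ and the event in (A.14) does not occur. By (A.13) and the triangle inequality, $\theta_0\in\mathcal C$ and $\mathcal C\cap\Theta_\varepsilon=\emptyset$. The first fact gives $V(\widehat\theta)\le V(\theta_0)$. The second then gives $L(\widehat\theta)<\varepsilon$.

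On $\mathcal R$, for any $k$, the path is in $\operatorname{int}J$ at $k$ times that are more than $\ell$ apart. By continuity, the same holds at $k$ nearby grid times once $\Delta$ is small. The $\tau_k$ are chosen as early as possible, so $N\ge k$ for large $T$. Thus $N\to\infty$ on $\mathcal R$. Since $r$ may be taken arbitrarily large, the limit in (i) follows.

For (ii), repeat the argument with $\Theta_\varepsilon=\{\theta\in\Theta:L(\theta)\ge\varepsilon\}$. ∎

**Proof of Corollary 1:** Choose an integer $j^*\ge\max(K,M,1/\ell)$. By (A.13) and (A.14), $P(\mathcal R\cap\{\theta_0\notin\mathcal C^{(j^*)}\})\to0$. It therefore suffices to show that $\sup_{\mathcal C^{(j)}}L\to0$ in probability on $\mathcal R$ for each $j\le j^*$, with the supremum over an empty set taken to be zero.

Keep the windows used for $\mathcal C^{(j)}$, but retain only the functionals (4.1) with $t\le1/j^*$. On $[0,1/j^*]$, both the true structure and every candidate belong to the class with index $j^*$. So (A.13), with the function $\eta$ of that class, and (A.14) hold for the retained coordinates. Those coordinates determine equivalence on $[0,1/j^*]$. The compactness argument of Theorem 4(ii) now applies. ∎

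**Proof of Corollary 2:** The level follows from Theorem 3. If $\theta_0\notin H_0$, the continuous function $L$ has a positive minimum on the compact set $H_0$. The power follows from Theorem 4(ii). ∎

**Proof of Theorem 5:** Let $0<\varepsilon\le1/2$. Take $\rho=1$ and a Gaussian forcing, independent of $B$, with

$$dg_t=-(1-\varepsilon)g_t\,dt+\sqrt{2\varepsilon-\varepsilon^2}\,dB_t',\qquad g_0\sim N(0,\varepsilon).$$

We observe $dX+X\,dt=g\,dt+dB$. The Kalman–Bucy variance equation is $v'=-2(1-\varepsilon)v+2\varepsilon-\varepsilon^2-v^2$, and its solution is $v\equiv\varepsilon$. The conditional mean therefore satisfies

$$d\widehat g=-\widehat g\,dt+\varepsilon(dX+X\,dt),\qquad\widehat g_0=0.$$

Hence $\widehat g=\varepsilon X$. By the innovations theorem, $X$ has exactly the law of the unforced model with $\rho=1-\varepsilon$.

The process $g/\sqrt\varepsilon$ has variance at most $3/2$. For each integer $j\ge0$, the process $e^{(1-\varepsilon)(t-j)}g_t/\sqrt\varepsilon$ is a centered Gaussian martingale on $[j,j+1]$, with variance at most $3/2+2e^2<17$. The exponential maximal inequality gives

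$$P\Big(\sup_{t\le T}|g_t|>M\Big)\le2(T+1)e^{-M^2/(34\varepsilon)}.$$

This tends to zero for $\varepsilon=M^2/(40\log T)$.

Truncate $g$ at $\pm M$. The resulting law of $X$ is a mixture of admissible laws with $\rho=1$. On $[0,T]$, it is within $o(1)$ in total variation of the admissible law with $\rho=1-\varepsilon$ and $g=0$. The events $\{|\widehat\rho_T-1|<\varepsilon/2\}$ and $\{|\widehat\rho_T-1+\varepsilon|<\varepsilon/2\}$ are disjoint. So one of the two error probabilities is at least $1/2-o(1)$. ∎

## APPENDIX B: NOTATION

| Symbol | Meaning |
|---|---|
| $I$, $J$ | estimation interval, and the subinterval in which windows start |
| $K$, $M$, $\ell$ | coefficient bound, forcing bound and lag |
| $\Theta$, $\mathcal G$ | coefficient pairs and forcing segments |
| $b$ | standardized drift, defined in (2.2) |
| $\beta$, $\beta^*$ | an exceptional pair |
| $\mathcal R$, $N$ | recurrence event and number of complete windows |
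| $L$, $V$ | loss and selection criterion |
| $\mathcal C$ | confidence set, defined in (4.2) |
| $C$, $C_\pm$ | constants |

## REFERENCES

AÏT-SAHALIA, Y. and J. Y. PARK (2016): "Bandwidth Selection and Asymptotic Properties of Local Nonparametric Estimators in Possibly Nonstationary Continuous-Time Models," *Journal of Econometrics*, 192, 119–138.

ANG, A. and G. BEKAERT (2002): "Short Rate Nonlinearities and Regime Switches," *Journal of Economic Dynamics and Control*, 26, 1243–1274.

BANDI, F. M. and G. MOLOCHE (2018): "On the Functional Estimation of Multivariate Diffusion Processes," *Econometric Theory*, 34, 896–946.

BANDI, F. M. and P. C. B. PHILLIPS (2003): "Fully Nonparametric Estimation of Scalar Diffusion Models," *Econometrica*, 71, 241–283. Earlier version: Cowles Foundation Discussion Paper No. 1332, 2001.

CHEN, Z. and L. EPSTEIN (2002): "Ambiguity, Risk, and Asset Returns in Continuous Time," *Econometrica*, 70, 1403–1443.

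CHIRKA, E. M. (1989): *Complex Analytic Sets*. Kluwer: Dordrecht.

CLARK, J. M. C. (1978): "The Design of Robust Approximations to the Stochastic Differential Equations of Nonlinear Filtering," in *Communication Systems and Random Process Theory*, ed. J. K. Skwirzynski. Sijthoff and Noordhoff.

DIEBALL, C., L. RYDIN GORJÃO, K. LEHNERTZ and D. WITTHAUT (2026): "Uncovering Nonlinear Dynamics Hidden by Correlated Noise," arXiv:2611.41547.

ELBERS, C. and G. RIDDER (1982): "True and Spurious Duration Dependence: The Identifiability of the Proportional Hazard Model," *Review of Economic Studies*, 49, 403–409.

FAN, J., J. JIANG, C. ZHANG and Z. ZHOU (2003): "Time-Dependent Diffusion Models for Term Structure Dynamics," *Statistica Sinica*, 13, 965–992.

HÖPFNER, R. and Y. KUTOYANTS (2010): "Estimating a Periodicity Parameter in the Drift of a Time Inhomogeneous Diffusion," arXiv:1010.5105.

JIANG, Z., M. ANDREOU and N. CHEN (2026): "Causal Fingerprints Reveal Hidden Mechanisms in Partially-Observed Dynamical Systems," arXiv:2610.22286.

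KHASMINSKII, R. Z. and Y. A. KUTOYANTS (2018): "On Parameter Estimation of Hidden Telegraph Process," *Bernoulli*, 24, 2064–2090.

KOO, B. and O. LINTON (2012): "Estimation of Semiparametric Locally Stationary Diffusion Models," *Journal of Econometrics*, 170, 210–233.

KRÜHNER, P. and M. LARSSON (2018): "Affine Processes with Compact State Space," *Electronic Journal of Probability*, 23.

LOUKIANOVA, D. and O. LOUKIANOV (2008): "Uniform Deterministic Equivalent of Additive Functionals and Non-parametric Drift Estimation for One-Dimensional Recurrent Diffusions," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 771–786.

MATIAS, C. (2002): "Semiparametric Deconvolution with Unknown Noise Variance," *ESAIM: Probability and Statistics*, 6, 271–292.

PERRON, P. (1989): "The Great Crash, the Oil Price Shock, and the Unit Root Hypothesis," *Econometrica*, 57, 1361–1401.

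RAZAVY, M. (1980): "An Exactly Soluble Schrödinger Equation with a Bistable Potential," *American Journal of Physics*, 48, 285–288.

ROGERS, L. C. G. and J. W. PITMAN (1981): "Markov Functions," *Annals of Probability*, 9, 573–582.

TURBINER, A. V. (1988): "Quasi-Exactly-Solvable Problems and sl(2) Algebra," *Communications in Mathematical Physics*, 118, 467–474.

WOLFOWITZ, J. (1957): "The Minimum Distance Method," *Annals of Mathematical Statistics*, 28, 75–88.

WONHAM, W. M. (1965): "Some Applications of Stochastic Differential Equations to Optimal Nonlinear Filtering," *SIAM Journal on Control*, 2, 347–369.
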